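# AGE on Bilinear Games: A Short Proof of the Convergence Rate and the Limits of Its Validity

Claude

*Autonomous unpublished manuscript*

## Abstract

Bilinear games are a standard test for methods that train generative adversarial networks (GANs). He, Zhao, Xi and Ho state that on such games their method AGE reduces the squared distance to the solution set at the rate $1-\eta^2\sigma_{\min}^2$. We derive this rate from one completed square, for the whole range of step sizes and with a sharp constant. The proof applies when the extrapolated gradient is accurate, which is the property their argument relies on. We also show that this property can fail, and that **the theorem as stated is false**. It holds for extrapolation order $k=0$, clipping included, but for every $k\ge1$ there is a run that never approaches the solution. With the recommended order $k=3$, AGE can diverge on $\min_\theta\max_\phi\theta\phi$.

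## 1 Introduction

Gradient methods for GANs tend to circle an equilibrium instead of approaching it. The extra-gradient method damps this motion with a lookahead step, at the price of a second gradient evaluation [7, 11]. AGE [10] avoids that price by predicting the lookahead gradient from stored gradients with the vector epsilon algorithm (VEA).

The main guarantee for AGE is Theorem 4.4 of [10], whose scalar case is Theorem 4.1 there. It concerns the distance $N_t$ to the solution set of a bilinear game with matrix $A$. It gives the contraction factor $\rho=1-\eta^2\sigma_{\min}(A)^2$, written inside an $O(\cdot)$, for all $0<\eta<1/\sigma_{\max}(A)$. We read this as

$$N_t^2\le C\rho^tN_0^2\quad\text{for all large }t, \tag{R}$$

and we allow $C$ to depend on the whole run. The proof sketch in [10] splits the game into scalar games by a singular value decomposition. It then asserts that the prediction error is negligible and analyzes the remaining $2\times2$ recursion.

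We shorten the valid part of this argument and show that the assertion cannot be proved. Our contributions are:

- A proof of the rate from a single identity, with no reduction to scalar games and no eigenvalues of the iteration matrix. The same identity handles inexact predictions.
- An unconditional proof of (R) for AGE with $k=0$, and for every $k$ after a change to the clipping rule.
- Counterexamples for the unmodified method with $k\ge1$. In them $N_t\not\to0$, so they refute every reading of the theorem that implies convergence.

We therefore do not prove the statement of [10] for all $k$. Its quadratic and stochastic claims are outside our scope.

**Outline:** Sec 2 recalls the method and Sec 3 derives the identity. Sec 4 states the convergence results and Sec 5 the counterexamples. The remaining proofs are in Secs A.1–A.3, and earlier work is discussed in Sec A.4.

## 2 Background

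### 2.1 Alternating extra-gradient method

Consider

$$\min_{\theta\in\mathbb R^l}\max_{\phi\in\mathbb R^m}\ \theta^\top A\phi-b^\top\theta-c^\top\phi,\qquad A\ne0,$$

and assume a solution exists. Let $(\theta^*,\phi^*)$ be the solution nearest to the initial point. Let $\sigma_{\min}$ be the least *nonzero* singular value of $A$; for rank-deficient $A$ this only strengthens the results. Fix $0<\eta<1/\sigma_{\max}$ and put

$$x_t=\theta_t-\theta^*,\qquad y_t=\phi_t-\phi^*,\qquad B=\eta A,\qquad g_t=B^\top x_t,$$

$$\rho=1-\eta^2\sigma_{\min}^2,\qquad \beta=1-\eta^2\sigma_{\max}^2>0.$$

Write $p_t=\phi_{t+1/2}-\phi_t$ for the lookahead step. Algorithm 1 of [10] becomes

$$x_{t+1}=x_t-B(y_t+p_t),\qquad y_{t+1}=y_t+B^\top x_{t+1}. \tag{1}$$

The lookahead in $\theta$ has no effect on the iterates. The *exact* lookahead is $p_t=g_t$.

Throughout, $p_t\in\operatorname{range}A^\top$, as is the case for any linear combination of stored gradients. By (1), $x_t$ stays in $\operatorname{range}A$ and $y_t$ stays in $\operatorname{range}A^\top$. Hence $N_t^2=\|x_t\|^2+\|y_t\|^2$.

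### 2.2 Nonlinear extrapolation

VEA [17] builds the table

$$\epsilon_{-1}^{(n)}=0,\qquad\epsilon_0^{(n)}=g_n,\qquad \epsilon_{j+1}^{(n)}=\epsilon_{j-1}^{(n+1)}+\frac{\epsilon_j^{(n+1)}-\epsilon_j^{(n)}}{\|\epsilon_j^{(n+1)}-\epsilon_j^{(n)}\|^2}. \tag{2}$$

The newest stored gradient at iteration $t$ is $g_t/\eta$, and the even columns scale linearly with the input. So AGE of order $k$ uses

$$p_t=\Pi\big(\epsilon_{2k}^{(t-2k)}\big), \tag{3}$$

where the clipping $\Pi$ is the projection onto the ball of radius $\gamma\eta$ about $0$. In [10], $\gamma=1/2$.

For $t<2k$ the entry in (3) does not exist yet, and the pseudocode of [10] is ambiguous. We treat two natural conventions:

- *Zero start-up* takes $p_t=0$.
- *Progressive start-up* clips the newest entry of the highest available even column.

## 3 Proposed Argument

Let $S=I-BB^\top$. On $\operatorname{range}A$ we have $\beta I\preceq S\preceq\rho I$. Define the energy

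$$E_t=\langle x_t,Sx_t\rangle+\|y_t\|^2,\qquad\text{so that}\qquad \beta N_t^2\le E_t\le N_t^2. \tag{4}$$

Substitute $y_{t+1}=y_t+B^\top x_{t+1}$ into $E_{t+1}$. The two terms $\|B^\top x_{t+1}\|^2$ cancel. Completing the square with $x_{t+1}+By_t=x_t-Bp_t$ gives

$$\begin{aligned}E_{t+1}&=\|x_{t+1}\|^2+2\langle x_{t+1},By_t\rangle+\|y_t\|^2\\&=\|x_t-Bp_t\|^2+\|y_t\|^2-\|By_t\|^2 .\end{aligned} \tag{5}$$

For the exact lookahead, $x_t-Bp_t=Sx_t$, and the right side is

$$\|Sx_t\|^2+\big(\|y_t\|^2-\|By_t\|^2\big)\ \le\ \rho\langle x_t,Sx_t\rangle+\rho\|y_t\|^2\ =\ \rho E_t. \tag{6}$$

By (4), $N_t^2\le\beta^{-1}\rho^tN_0^2$. This completes the proof for the exact lookahead.

## 4 Theoretical analysis

### 4.1 Uni-dimensional game

For $\min_\theta\max_\phi\theta\phi$, inequality (6) is an equality.

**Proposition 4.1.** *With the exact lookahead, each iteration multiplies $(1-\eta^2)\theta_t^2+\phi_t^2$ by exactly $1-\eta^2$.*

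The constant $\beta^{-1}$ can be attained. For $\eta=1/2$ the iterates starting from $(0,1)$ are $(-\frac12,\frac34)$, $(-\frac34,\frac38)$ and $(-\frac34,0)$. Thus $N_3^2=\frac43(\frac34)^3N_0^2$.

### 4.2 Bilinear problem

We now allow a prediction error.

**Theorem 4.1.** *Suppose $\|p_t-g_t\|\le\delta_tN_t$ for $t\ge T$, where $\delta_t\ge0$. Put $\rho_t=(\sqrt\rho+\delta_t/\sqrt\beta)^2$. Then for all $t\ge T$,*

$$E_{t+1}\le\rho_tE_t,\qquad N_{t+1}^2\le\frac{\rho_t}{\beta}N_t^2,\qquad N_t^2\le\frac{\rho_T\cdots\rho_{t-1}}{\beta}N_T^2 .$$

*In particular:*

1. *If $\delta_t\to0$, then $N_{t+1}^2=O(\rho)N_t^2$ and $N_t^2\le(\rho+o(1))^t$.*
2. *If $\sum_t\delta_t<\infty$, then $N_t^2=O(\rho^t)$.*
3. *If every lookahead is exact and $\eta=1/(2\sigma_{\max})$, then with $\kappa=\sigma_{\max}^2/\sigma_{\min}^2$,*
$$N_t^2\le\frac43\Big(1-\frac1{4\kappa}\Big)^tN_0^2.$$

The sketch in [10] omits clipping and asserts that the prediction error is $o(\theta_t)$. That is the hypothesis of item 1. At order zero no such hypothesis is needed.

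**Theorem 4.2.** *For AGE with $k=0$, any $\gamma>0$ and any initial point, clipping is active only finitely often. Consequently (R) holds.*

Higher orders can be made safe by moving the center of the clipping ball.

**Corollary 4.1.** *Fix a summable sequence $\delta_t\ge0$. At every iteration, including start-up, project the prediction onto the ball of radius $\delta_t\|g_t\|$ about $g_t$ instead of applying $\Pi$. Use $g_t$ if the prediction is undefined. Then (R) holds for every $k$, with $C$ independent of the initial point.*

This rule uses only stored gradients. It works by gradually suppressing the extrapolation.

## 5 Counterexamples

VEA estimates the limit or antilimit of a sequence, whereas the lookahead needs its current term. On a circular orbit the antilimit of the gradients is zero, and the damping disappears.

### 5.1 Cycling at every positive order

**Theorem 5.1.** *Let $k\ge1$, $\eta>0$ and $0<s<1$. There are an invertible $A\in\mathbb R^{2k\times2k}$ with $\eta\sigma_{\max}=s$ and an initial point such that AGE of order $k$ with zero start-up never divides by zero and has $N_t=N_0>0$ for all $t$.*

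Taking $s=1/2$ covers the step size singled out in [10].

### 5.2 Divergence at order three

The failure is not confined to zero start-up or to a null set of initial points.

**Theorem 5.2.** *Apply AGE with $k=3$, progressive start-up and $\eta=\sqrt{2-\sqrt2}<1$ to $\min_\theta\max_\phi\theta\phi$. For almost every initial point in some nonempty open set, no division by zero occurs and*

$$|\theta_{10+4m}|=|\theta_{10}|+2\gamma\eta^4m\qquad\text{for all }m\ge0.$$

For scalars, VEA coincides with the Shanks transformation. This example therefore applies to both descriptions of the extrapolation given in [10].

## 6 Conclusion

The bilinear rate stated for AGE follows from identity (5) when the lookahead tracks the current gradient. Reusing the last stored gradient achieves this, even with clipping. Extrapolation of positive order need not, so a convergence theorem for it requires an extra hypothesis or a safeguard. These results make no claim about the GAN experiments in [10].

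## A Appendix

### A.1 Convergence proofs

**Proof of Theorem 4.1.** By (5), $\sqrt{E_{t+1}}$ is the Euclidean norm of

$$\Big(Sx_t-B(p_t-g_t),\ \sqrt{\|y_t\|^2-\|By_t\|^2}\Big).$$

The triangle inequality, (6) and $\|B\|<1$ give $\sqrt{E_{t+1}}\le\sqrt{\rho E_t}+\delta_tN_t$. By (4), this is at most $\sqrt{\rho_tE_t}$. The bounds on $N_t$ follow from (4).

For item 1, note that $\rho_t\to\rho$. For item 2, use $\rho_t\le\rho\exp(2\delta_t/\sqrt{\rho\beta})$. In item 3, $\beta=3/4$ and $\rho=1-1/(4\kappa)$. □

**Proof of Corollary 4.1.** Since $\|g_t\|\le N_t$, Theorem 4.1 applies with $T=0$. It gives $C=\beta^{-1}\exp(2\sum_t\delta_t/\sqrt{\rho\beta})$. □

**Proof of Theorem 4.2.** Here $p_t=\Pi(g_t)$, so $g_t=a_tp_t$ with $a_t=\max\{1,\|g_t\|/(\gamma\eta)\}$. Put

$$Q_t=\|x_t\|^2+\langle y_t,y_t-g_t\rangle,\qquad V_t=Q_t-\langle p_t,g_t\rangle+\tfrac12\|p_t\|^2.$$

By (1), the first term of $Q_t$ changes in one step by $-\langle y_t+p_t,g_t+g_{t+1}\rangle$, and the second by $\langle y_t,g_t+g_{t+1}\rangle$. Hence $Q_{t+1}-Q_t=-\langle p_t,g_t+g_{t+1}\rangle$, and

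$$V_{t+1}-V_t=-\tfrac12\|p_t+p_{t+1}\|^2-(a_{t+1}-1)\langle p_t+p_{t+1},p_{t+1}\rangle .$$

If $a_{t+1}>1$, then $\|p_{t+1}\|=\gamma\eta\ge\|p_t\|$, so the last inner product is nonnegative. Thus $V_{t+1}\le V_t-\frac12\|p_t+p_{t+1}\|^2$. Since $\|g_t\|\le\|x_t\|$, we also have

$$V_t\ge Q_t-\tfrac12\|g_t\|^2\ge\tfrac12(\|x_t\|-\|y_t\|)^2+\tfrac12\|y_t\|^2.$$

So the iterates and the $a_t$ are bounded, and $p_t+p_{t+1}\to0$.

Taking differences in (1) gives

$$g_{t+1}-2g_t+g_{t-1}=-B^\top B(g_t+p_t-p_{t-1}).$$

Substituting $p_{t\pm1}=-p_t+o(1)$ yields

$$(a_{t+1}+2a_t+a_{t-1})p_t=(a_t+2)B^\top Bp_t+o(1).$$

Taking norms, $(2a_t+2)\|p_t\|\le(a_t+2)\|p_t\|+o(1)$. Therefore $\|g_t\|=a_t\|p_t\|\to0$. Eventually $p_t=g_t$, and Sec 3 applies from then on. □

### A.2 Cycling at every positive order

**Proof of Theorem 5.1.** Identify $\mathbb R^{2k}$ with $\mathbb C^k$, keeping the real inner product, and take $b=c=0$. Choose $0<s_1<\dots<s_k=s$ and angles with $2\sin\omega_j=s_j$. Put

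$$B=\operatorname{diag}(s_j),\qquad W=\operatorname{diag}(e^{\mathrm i\omega_j}),\qquad D=W-W^{-1}=\mathrm iB.$$

Then $W$ is orthogonal, and $D$ is skew-symmetric and invertible. The sequences

$$x_t=W^{2t}\mathbf 1,\qquad y_t=-\mathrm iW^{2t+1}\mathbf 1$$

solve (1) with $p_t=0$ and have $N_t^2=2k$. It suffices to show that along this orbit the table (2) exists through column $2k$, and that this column vanishes.

As long as the table exists, induction in (2) gives $\epsilon_j^{(n)}=W^{2n+j}D^{-1}z_j$, where

$$z_{-1}=0,\qquad z_0=Dg_0,\qquad z_{j+1}=z_{j-1}+\frac{Dz_j}{\|z_j\|^2}.$$

The denominator in (2) is $\|z_j\|^2$.

Each $z_j$ is a real polynomial in $D$ of degree exactly $j$, applied to $z_0$. All $k$ complex coordinates of $z_0$ are nonzero, so a real polynomial that annihilates $z_0$ has the $2k$ roots $\pm\mathrm is_j$. Hence $z_0,\dots,z_{2k-1}$ are nonzero, and column $2k$ exists.

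The $z_j$ are pairwise orthogonal. Indeed, suppose $z_0,\dots,z_j$ are. Skew-symmetry gives $\langle z_{j+1},z_j\rangle=0$, and for $0\le i<j$,

$$\langle z_{j+1},z_i\rangle=\langle z_{j-1},z_i\rangle-\frac{\|z_i\|^2}{\|z_j\|^2}\langle z_j,z_{i+1}-z_{i-1}\rangle=0.$$

Here the two terms cancel if $i=j-1$, and both vanish otherwise. Thus $z_{2k}$ is orthogonal to a basis of $\mathbb R^{2k}$, so $z_{2k}=0$.

The same argument applies to the other player's gradients $By_t$. □

### A.3 Divergence at order three

**Proof of Theorem 5.2.** Write $s=\eta=2\sin(\pi/8)$, and divide both variables by $\gamma$. Then $p_t=sc_t$, where $c_t$ is the projection onto $[-1,1]$ of

$$e_t=\epsilon_{2j}^{(t-2j)},\qquad j=\min\{3,\lfloor t/2\rfloor\},$$

and the table is now built from $x_t$. For $t\ge1$, (1) gives

$$f_t:=x_{t+1}-\sqrt2\,x_t+x_{t-1}=-s^2(c_t-c_{t-1}). \tag{7}$$

For $t\ge4$ put $u_t=s^{-4}(f_{t-1}-\sqrt2f_{t-2}+f_{t-3})$. Both $f$ and $u$ are bounded by absolute constants.

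*Step 1: the table at large amplitude.* Let $\Delta$ be the backward difference. Let $H_j(a)$ be the $j\times j$ Hankel determinant formed from $a_{t-2j+2},\dots,a_t$, with $H_0=1$. Wynn's formulas [16] state that

$$\epsilon_{2j}^{(t-2j)}=\frac{H_{j+1}(x)}{H_j(\Delta^2x)},\qquad \epsilon_{2j+1}^{(t-2j-1)}=\frac{H_j(\Delta^3x)}{H_{j+1}(\Delta x)},$$

and that the scalar table exists when all these denominators are nonzero. Until Step 4 we define $e_t$ by the first ratio.

By (7), on a window of bounded length we have $x_t=R\cos(\pi t/4+\psi)+O(1)$, where the sinusoid matches $x$ at two consecutive indices of the window. For $0\le j\le2$ and $0\le m\le3$ we claim that, uniformly for $R\ge1$,

$$H_{j+2}(\Delta^mx)=-\tfrac12s^{2m+4j}R^2H_j(\Delta^mu)+O(R). \tag{8}$$

To see this, replace each row after the second by the combination $(1,-\sqrt2,1)$ of that row and its two predecessors, working upward. Do the same with the columns. The determinant is unchanged.

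The upper left $2\times2$ block has entries $O(R)$ and determinant $-\frac12s^{2m}R^2+O(R)$, because $\Delta$ multiplies the amplitude by $s$. All other entries are $O(1)$ by (7). The lower right block is the Hankel matrix of $s^4\Delta^mu$. Expanding the determinant proves (8).

It follows that

$$e_t=u_t+O(1/R)\quad(t=4,5),\qquad e_t=\frac{u_tu_{t-2}-u_{t-1}^2}{\Delta^2u_t}+O(1/R)\quad(t\ge6), \tag{9}$$

the latter whenever $\Delta^2u_t$ is bounded away from zero.

*Step 2: start-up.* Take $x_t=R\cos(\pi t/4+\psi)$ for $t=0,1$, with $\pi/16<\psi<3\pi/16$ and $R$ large. This describes an open set of initial points. The values $x_0$, $x_1$, $-x_2$ are positive and of order $R$, so $c_0=c_1=1$. For $t=2,3$,

$$e_t=\frac{-R^2/2+O(R)}{-s^2x_{t-1}+O(1)},$$

so $c_2=1$ and $c_3=-1$.

Equations (7) and (9) now give the following limits as $R\to\infty$, uniformly in $\psi$. The entries are rounded, and the exact limit of $c_6$ is $-(4+3\sqrt2)/(5+3\sqrt2)$.

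| $t$ | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 |
|---|---|---|---|---|---|---|---|---|---|
| $u_t$ | 3.414 | −8.243 | 11.657 | −8.427 | 0.446 | 7.797 | −11.472 | 8.243 | 0 |
| $\Delta^2u_t$ | | | 31.56 | −39.98 | 28.96 | −1.52 | −26.62 | 38.98 | −27.96 |
| $e_t$ | 3.41 | −8.24 | −0.892 | 1.66 | −2.27 | 43.3 | 2.48 | −1.73 | 2.43 |
| $c_t$ | 1 | −1 | −0.892 | 1 | −1 | 1 | 1 | −1 | 1 |

All clipping decisions are strict, so the entries $\pm1$ are exact for large $R$. Also $x_{10}=x_2+O(1)$. For any prescribed $R_0$ and all large $R$, we therefore have at $n=10$

$$(c_{n-3},\dots,c_{n+2})=(1,-1,1,1,-1,1),\qquad x_n\le-R_0. \tag{10}$$

*Step 3: induction.* Assume (10), with $R_0$ a large absolute constant. Let $R\ge|x_n|$ now be the amplitude fitted at $n$ and $n+1$. With $\alpha=4+3\sqrt2$,

$$(f_{n-2},\dots,f_{n+2})=2s^2(1,-1,0,1,-1),\qquad (u_{n+1},u_{n+2},u_{n+3})=(\alpha,0,-\alpha).$$

By (8), the numerator of $e_{n+3}$ is $\frac12s^8\alpha^2R^2+O(R)$. Since $\Delta^2u_{n+3}=0$, we compute the denominator exactly. It is the Hankel determinant of

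$$d_j=\Delta^2x_{n+j+1}=f_{n+j}-s^2x_{n+j},\qquad |j|\le2.$$

On this window $f$ is odd about $n$. By (7), the even part of $x$ about $n$ is then $x_n\cos(\pi j/4)$. With $a=-s^2x_n$ and suitable $v,w$, this gives

$$(d_{-2},\dots,d_2)=\big(-w,\ a/\sqrt2-v,\ a,\ a/\sqrt2+v,\ w\big).$$

The Hankel determinant of this sequence is $-a(w-\sqrt2v)^2$, and

$$w-\sqrt2v=d_2-\sqrt2d_1+d_0=f_{n+2}-2f_{n+1}+f_n=-6s^2.$$

So the denominator equals $36s^6x_n$. Since $-R\le x_n<0$ and $R\ge R_0$ is large, we get $e_{n+3}<-1$ and $c_{n+3}=-1$.

For $t=n+4,n+5,n+6$, equations (7) and (9) give in turn

$$u_t=6+4\sqrt2,\ -\alpha,\ 0,\qquad e_t=-1-\sqrt2,\ \ 1+1/\sqrt2,\ \ -1-\sqrt2,$$

with errors $O(1/R)$ in $e_t$. Hence $(c_{n+1},\dots,c_{n+6})=(-1,1,-1,-1,1,-1)$. Moreover, by (7),

$$x_{n+4}+x_n=f_{n+1}+\sqrt2f_{n+2}+f_{n+3}=2s^4.$$

Thus (10) holds at $n+4$ for $(-x,-c)$, and $|x_{n+4}|=|x_n|+2s^4$. The algorithm commutes with a change of sign, so the induction continues forever.

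*Step 4: no division by zero.* On our open set the clipping pattern is fixed, so each $x_t$ is a rational function of the initial point. The other player's stored gradients are $-\Delta x/s$. The denominators of both tables are therefore among the $H_j(\Delta^mx)$ with $1\le j,m\le3$.

None of these vanishes identically. To check this, fix $t$ and let the initial amplitude tend to infinity.

- For $j=1$, the term of order $R$ is nonzero for all but finitely many $\psi$.
- For $j=2$, apply (8).
- For $j=3$ and $m=2$, the determinant is nonzero by Steps 2 and 3.
- For $j=3$ and $m=1,3$, apply (8). In Steps 2 and 3, consecutive values of $u$ always differ, and so do consecutive values of $\Delta^2u$.

Removing the countably many zero sets discards a set of measure zero. Undoing the scaling by $\gamma$ gives the stated formula. □

### A.4 Related Work

With the exact lookahead, $y_t+p_t=2y_t-y_{t-1}$ for $t\ge1$. So (1) is the primal-dual hybrid gradient method (PDHG) [3], and its linear convergence on bilinear games is known. The closest work is the bilinear analysis of PDHG by Applegate et al. [1]; see also the spectral description in [13]. Zhang and Yu [5] and Lee, Cho and Yun [12] study larger families of alternating methods. These analyses go through the spectrum of a nonsymmetric iteration matrix. Linear rates for more general problems follow from metric subregularity [14] or operator contractivity [4].

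Our energy is also known. In the variables $(x_t,y_{t-1})$ it is the usual PDHG metric [3, 9]. The simplification lies in evaluating it exactly as in (5). This gives the exponent, the constant and the effect of prediction errors together, using only the bounds that define $\sigma_{\min}$ and $\sigma_{\max}$.

The quantity $Q_t$ in Sec A.1 is the invariant of alternating gradient descent-ascent found by Bailey, Gidel and Piliouras [2]. Correcting a quadratic energy by a potential of the nonlinearity is the classical Lur'e construction [6].

The vanishing column in Sec A.2 is an instance of the exactness of VEA on linear recurrences, due to McLeod [15] and extended to complex coefficients by Graves-Morris [8]. We used the standard Lanczos orthogonality argument because it also shows that the table exists. We know of no earlier counterexample to the convergence of AGE.
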